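\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\In}{\mathrm{In}}
\title{Temporal Difference Learning with a Constant Number of Bits:\\ The Sharp Trade-off between Mixing, Memory and Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Mitra, Pappas and Hassani showed that multi-agent temporal difference (TD) learning with error-feedback keeps its uncompressed rate with $\tilde O(1)$ bits per round. From the form of their upper bound, they also suggested that slowly mixing chains tolerate more compression. We ask: \textit{How much compression can slow mixing pay for?} We consider arbitrary interactive protocols in which each agent sends a constant number $b$ of bits per round and privately stores $m$ bits. For non-backtracking walks on Ramanujan graphs with $n$ states, mixing time $\tau\approx\log_2(n)/H$ and $K$ worst-case features, we prove that these constraints multiply the optimal error by
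\[
\min\Big\{K,\ \max\big\{1,\,n^{1-b/H}2^{-m}\big\}^{H/(H+b)}\Big\},
\]
up to factors polylogarithmic in $n$. For tabular features and no memory, the factor is $n^{(H-b)/(H+b)}$ when $b<H$, whereas i.i.d.\ sampling from the same process costs a factor $\Omega(n)$. The lower bound holds for every doubly stochastic chain whose correlations decay by a factor $2^{-H/2}$ per step. The upper bound holds for every ergodic chain supported on a known graph of degree at most $2^H$. It uses a code that starts describing a state before the agent reaches it.
\end{abstract}

\section{Introduction}
In distributed estimation from independent samples, the cost of a narrow channel is well understood. If each sample must be encoded by itself into $b$ bits, the mean-squared error grows by a factor of order $K/b$ for dense $K$-dimensional data, and of order $n/2^b$ for data on $n$ symbols~\cite{HOW,BHO,ACT}. Error-feedback avoids this cost by letting the encoder remember what it has not yet sent. Mitra, Pappas and Hassani~\cite{MPH} brought this mechanism to reinforcement learning. Their algorithm \texttt{EF-TD} lets $M$ agents evaluate a policy at the rate $\tilde O(1/(MT))$ with $\tilde O(1)$ bits per agent per round. In their single-agent bound, the mixing time $\tau$ and the compression factor $\delta$ enter the variance through $\tau+\delta$, and they concluded that slowly mixing chains are more robust to compression. This suggests a question about all algorithms: \textit{How far can the bits and the memory be reduced, and how does the answer depend on mixing?}

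\textbf{Motivation.} A bound of the form $\tau+\delta$ shows that slow mixing can hide the cost of compression behind a larger variance. It does not say whether the cost itself falls. There is a reason to think that it might. Consecutive states carry information about each other, so a trajectory can act as a memory for an agent that has none. The tabular case isolates this effect. There the TD direction has one nonzero coordinate, the Top-$1$ operator is lossless, and the error variable of \texttt{EF-TD} stays at zero. The $\tilde O(1)$ bits include $\log_2 n$ bits that name the state. With a constant number of bits and no memory, the i.i.d.\ theory predicts a loss of order $n$. We show that this prediction fails along a trajectory, and we find the exponent that replaces it.

\subsection{Our Contributions}
Logarithms are in base two. For $n$ states, $b$ bits per round, $m$ bits of memory and a rate $H>0$, define
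\begin{equation}\label{eq:Delta}
\Delta_H\triangleq\max\big\{1,\ n^{1-b/H}\,2^{-m}\big\}^{H/(H+b)} .
\end{equation}
\begin{enumerate}
\item \textbf{A Code that Uses the Trajectory as Memory.} Suppose the chain moves on a known graph with in- and out-degrees at most $2^H$. Theorem~\ref{thm:upper} gives a TD algorithm whose variance scales as $\tau+\min\{K,\Delta_H\log^2n\}$, with a linear speedup in $M$. The transition probabilities and rewards are unknown to it.

\item \textbf{A Lower Bound for All Protocols.} Suppose the chain is doubly stochastic and its correlations decay by a factor $2^{-H/2}$ per step. Theorem~\ref{thm:lower} shows that every protocol pays a factor $\Omega(\min\{K,\Delta_H\}/\log^4n)$. This holds with unlimited downlink, shared randomness and full knowledge of the transition matrix.

\item \textbf{The Sharp Exponent.} The two bounds meet on non-backtracking walks on Ramanujan graphs (Theorem~\ref{thm:sharp}). For tabular features on these chains, compression costs only a polylogarithmic factor if and only if $m+b\tau\ge\log n-O(\log\log n)$.

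\item \textbf{Proof Technique.} The main step is a bound on how well one state of a trajectory can be guessed from the messages sent both before and after it (Lemma~\ref{lem:guess}). Past and future messages obey different bounds, and the exponent arises from combining them.
\end{enumerate}

\textbf{Scope of our Work.} The results are information-theoretic. We treat $b$ and $H$ as constants, while $n$, $K$, $m$ and $M$ are arbitrary. We charge only for private data kept between rounds, and not for computation. The upper bound is proved for sufficiently large $T$, and a polylogarithmic gap remains between the two bounds.

\subsection{Related Work}
$\bullet$ \textbf{TD Learning under Communication Constraints.} The closest work is~\cite{MPH}. Adibi et al.~\cite{Adibi} make a similar observation about slow mixing and delays. Dal Fabbro et al.~\cite{DMP} analyze unbiased quantizers under Markovian sampling. Maity and Mitra~\cite{MM} reduce the total number of bits to logarithmic in $T$ under i.i.d.\ sampling, using agents that accumulate real-valued batch averages. These results are upper bounds for specific algorithms. Salgia and Chi~\cite{SC} prove communication lower bounds for a class of federated Q-learning algorithms. In optimization, error-feedback has been analyzed tightly~\cite{BTD} and run with a compressed buffer~\cite{ConEF}.

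$\bullet$ \textbf{Estimation with Limited Communication or Memory.} The factors $K/b$ and $n/2^b$ are established in~\cite{HOW,BHO,ACT}; see~\cite{RATQ} for stochastic optimization. Our passage from Fisher information to risk follows Barnes, Han and \"Ozg\"ur~\cite{BHO}. The idea of occasionally delivering an exact sample through a narrow channel is taken from Acharya, Canonne and Tyagi~\cite{ACT}. Memory constraints are studied in~\cite{Shamir,BGW,WWD}. All these bounds assume independent samples, and we know of no earlier bound with the exponent in~\eqref{eq:Delta}.

$\bullet$ \textbf{Tracking a Markov Source.} Real-time coding~\cite{Wit,WV} and data-rate theorems in control~\cite{TM} ask how well a decoder can follow the current state. Our server needs to identify only a small fraction of the states, and may do so after a delay. We borrow random binning from~\cite{SW}, random signs from~\cite{CCF}, Sibson's information measure from~\cite{Sibson}, and the counting bound behind maximal leakage from~\cite{IWK}. The spectral description of non-backtracking walks is due to Lubetzky and Peres~\cite{LP}.

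\section{Model and Problem Setup}
A fixed policy induces a Markov chain with transition matrix $P$ on a set $\mc S$ of $n\ge2$ states. The discount factor is $\gamma\in(0,1)$. Given the states, the rewards $r_t\in[-1,1]$ are independent, and the law of $r_t$ depends only on $s_t$.

\begin{assumption}\label{ass:erg}
The chain is irreducible and aperiodic.
\end{assumption}
Let $\pi$ be the stationary distribution, let $d(t)=\max_x\|P^t(x,\cdot)-\pi\|_{\rm TV}$, and define the mixing time $\tau=\min\{t\ge1:d(t)\le1/4\}$.

\textbf{Linear Function Approximation.} The matrix $\Phi\in\mathbb R^{n\times K}$ has full column rank and rows $\phi(x)$ with $\|\phi(x)\|\le1$. Unmarked norms are Euclidean or spectral. Let $\Sigma=\E_\pi[\phi\phi^\top]$, and let $\omega$ be its smallest eigenvalue. For a tuple $X_t=(s_t,s_{t+1},r_t)$, the TD direction is
\[
g(X_t,\theta)=D_t(\theta)\,\phi(s_t),\qquad D_t(\theta)=r_t+\langle\gamma\phi(s_{t+1})-\phi(s_t),\theta\rangle .
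\]
Its stationary mean $\bar g(\theta)$ is affine and has a unique zero $\theta^*$. As in~\cite{MPH}, set $\sigma=\max\{1,\|\theta^*\|\}$. We measure error by $\|\bar g(\theta)\|^2$, which removes conditioning from the statements. By Fact 1 in Appendix~\ref{app:facts},
\begin{equation}\label{eq:metric}
\omega(1-\gamma)\|\theta-\theta^*\|\le\|\bar g(\theta)\|\le2\|\Sigma\|\,\|\theta-\theta^*\|.
\end{equation}

\textbf{Protocols.} There are $M$ agents with independent trajectories. Agent $i$ observes $X_{i,t}$ in round $t=0,\dots,T-1$.
\begin{definition}
Let $b\ge1$ and $m\ge0$ be integers. In a \emph{$(b,m)$-protocol}, all parties share a random seed $U$ independent of the data, and agent $i$ has a register $e_{i,t}\in\{0,1\}^m$ with $e_{i,0}=0$. In round $t$, it computes a message $Y_{i,t}\in\{0,1\}^b$ and the new register $e_{i,t+1}$ as arbitrary functions of $(i,t,X_{i,t},e_{i,t},\mathbf Y_{<t},U)$. Here $\mathbf Y_{<t}$ lists all earlier messages of all agents. The server outputs $\hat\theta_T$, a function of $(\mathbf Y_{<T},U)$.
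\end{definition}
Access to $\mathbf Y_{<t}$ models an unconstrained downlink, which in~\cite{MPH} carries the iterate $\theta_t$. The register holds a finite-precision error variable, or anything else the agent wishes to keep. The case $m=0$ covers every scheme in which a message depends only on the current sample and on what the server knows.

\section{Coding along the Trajectory}
\begin{assumption}\label{ass:sparse}
The support of $P$ lies in a known directed graph on $\mc S$ with in- and out-degrees at most $B$, where $B\ge2$.
\end{assumption}
Let $\Out_j(x)$ be the set of states reachable from $x$ in exactly $j$ steps of this graph. Let $\In_j(x)$ be the set of states from which $x$ is reachable in exactly $j$ steps. Both sets have at most $B^j$ elements. In this section, $H=\log B$ and $\Delta=\Delta_H$.

\textbf{The Idea.} Mark a random fraction $1/\Delta$ of the states, and try to report $s_0$ only if it is marked. Naming a marked state takes $\log(n/\Delta)$ bits. At time $-\log_B\Delta$, there is typically at most one marked state that the chain could occupy at time $0$. The agent can therefore start naming it, without knowing whether it will get there. After time $0$, the agent recovers $s_0$ as the only ancestor of its current state that agrees with its register and with the bits already sent. This works for $\log_Bn$ rounds. The register supplies $m$ further bits. The budget balances when
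\[
\log(n/\Delta)=b\log_B\Delta+b\log_Bn+m,
\]
and solving for $\Delta$ gives~\eqref{eq:Delta}.

\textbf{Description of the Code.} We may assume $m\le\lceil\log n\rceil$, since $\Delta=1$ from that value on. A \emph{letter} is an element of $\{0,1\}^b$. Set
\[
L=\lfloor\log_B\Delta\rfloor,\quad J=\lceil\log_Bn\rceil,\quad N=2^{bL},\quad p=\frac{\Delta^{-1-b/H}}{2^bB^2(J+2)},\quad p_j=p\,2^{-m-b\max\{j-1,0\}}.
\]
The code operates in \emph{frames} of $F=L+J+\lceil m/b\rceil+3$ rounds, numbered so that the sampled round is $0$. Each frame of each agent uses the following fresh, mutually independent shared randomness.
\begin{itemize}
\item For each of the $N$ words $w$ of $L$ letters, a set $\mc T_w$ that contains each state independently with probability $p$.
\item For each state $x$, a uniform tag $a_0(x)\in\{0,1\}^m$, uniform letters $a_1(x),\dots,a_J(x)$, and a uniform sign $\chi(x)$.
\end{itemize}
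Put $\mc C_j=\In_j(s_j)$ for $0\le j\le J$, and $\mc C_{J+1}=\mc S$. Then $\{s_0\}=\mc C_0\subseteq\mc C_1\subseteq\dots\subseteq\mc C_{J+1}$. Once a word $w$ has been sent, define the lists
\[
\mc L_0=\mc L_1=\{x\in\mc T_w:a_0(x)=a_0(s_0)\},\qquad\mc L_{j+1}=\{x\in\mc L_j:a_j(x)=Y_j\}\quad(1\le j\le J).
\]
For $0\le j\le J$, we say that \emph{test $j$ passes} if $\mc L_j$ is disjoint from $\mc C_{j+1}\setminus\mc C_j$ and an independent coin succeeds. This coin has success probability
\[
\Big(1-\frac1{J+2}\Big)(1-p_j)^{-|\mc C_{j+1}\setminus\mc C_j|}.
\]
The agent can run test $j$ in round $j$: it sees $s_j$ and $s_{j+1}$, and its register holds $a_0(s_0)$. Algorithm~\ref{alg:code} specifies the frame. In all cases not listed there, the agent sends a fixed default letter, different from \textsc{go} and \textsc{hit}.

\begin{algorithm}[t]
\caption{One frame of the trajectory code at parameter $\theta$, with $G=1+2\|\theta\|$}\label{alg:code}
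\begin{enumerate}
\item \textit{Round $-L-2$.} Let $\mc D=\Out_{L+2}(s_{-L-2})$. Send \textsc{go} if exactly one word $w$ has $\mc T_w\cap\mc D\ne\emptyset$ and a coin with success probability $\frac12(1-p)^{-(N-1)|\mc D|}$ succeeds.
\item \textit{Rounds $-k$, for $k=L+1,\dots,2$.} If exactly one word $w$ has $\mc T_w\cap\Out_k(s_{-k})\ne\emptyset$, send its $(L+2-k)$-th letter.
\item \textit{Round $-1$.} Let $w$ be the word spelled in step 2. Send \textsc{hit} if \textsc{go} was sent and $s_0\in\mc T_w$. Steps 4--6 are run only after a \textsc{hit}.
\item \textit{Round $0$.} Store $a_0(s_0)$. Draw a sign $\zeta$ with mean $D_0(\theta)/G$. If test $0$ passes, send the sign $Y_0=\chi(s_0)\zeta$. Otherwise send an independent uniform sign.
\item \textit{Rounds $j=1,\dots,J$.} If $\mc L_j\cap\mc C_j$ is a single state $x$, send $a_j(x)$ if test $j$ passes, and the bitwise complement of $a_j(x)$ if it fails.
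\item \textit{Last $\lceil m/b\rceil$ rounds.} Send the register.
\item \textit{Server.} Let $\nu=\frac{Np}2\big(1-\frac1{J+2}\big)^{J+1}$. If there was a \textsc{hit} and $\mc L_{J+1}$ is a single state $\hat s$, output $\hat g=(G/\nu)\,Y_0\,\chi(\hat s)\,\phi(\hat s)$. Otherwise output $\hat g=0$.
\end{enumerate}
\end{algorithm}

\textbf{Need for Calibration.} The chance of a decoding failure depends on the path. Simply discarding failed frames would reweight the transitions and move the TD fixed point. The coins make the probability of success the same for every path, and the signs make wrong decodings vanish in expectation. As a result, $\hat g$ is exactly unbiased for $g(X_0,\theta)$. The server feeds these estimates to a mini-batch TD iteration and averages the iterates.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{ass:erg} and~\ref{ass:sparse} hold, and let $H=\log B$. There is a $(b,m)$-protocol that uses no knowledge of $P$ beyond the graph, and none of the rewards, such that for all $T\ge T_0$,
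\[
\E\|\bar g(\hat\theta_T)\|^2\le\frac{C\sigma^2}{MT}\Big(\tau+\min\{K,\ \Delta_H\log^2n\}\Big).
\]
The constant $C$ depends only on $b$ and $B$. The threshold $T_0$ does not depend on the rewards or on the initial states.
\end{theorem}
The proof is in Appendix~\ref{app:upper}.

\textbf{Discussion.} The bound has the additive form found in~\cite{MPH}, with the compression term now depending on the chain. A one-bit quantizer applied to each TD direction separately gives the term $K$. For $K=n$, Algorithm~\ref{alg:code} improves on it by a power of $n$ for every fixed $B$, even with $b=1$ and $m=0$.

\section{A Lower Bound under Markovian Sampling}
\begin{assumption}\label{ass:mix}
The matrix $P$ is doubly stochastic, and there are $H>0$ and $\kappa\ge1$ such that for all $\ell\ge0$,
\[
\big\|P^\ell-\tfrac1n\mathbf 1\mathbf 1^\top\big\|\le\varepsilon_\ell\triangleq\kappa(\ell+1)2^{-H\ell/2}.
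\]
\end{assumption}
This implies Assumption~\ref{ass:erg}, with $\pi$ uniform. A symmetric $P$ whose nontrivial eigenvalues have modulus at most $\lambda\in(0,1)$ satisfies it with $\kappa=1$ and $H=2\log(1/\lambda)$. In the lower bounds, all trajectories are stationary.

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{ass:mix} holds. For every $K\le n$, there is a feature matrix with $\frac1{4K}I\preceq\Sigma\preceq\frac4KI$, equal to the identity when $K=n$, with the following property. For every $(b,m)$-protocol with $MT\ge K^3/(1-\gamma)^2$, there are reward distributions with $\sigma=1$ for which
\[
\E\|\bar g(\hat\theta_T)\|^2\ge\frac{c}{MT}\cdot\frac{\min\{K,\Delta_H\}}{\log^4n}.
\]
The constant $c>0$ depends only on $b$, $H$ and $\kappa$. The protocol may know $P$.
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\textbf{Discussion.} The loss affects the dominant $1/(MT)$ term, so it does not disappear with more agents or more rounds. By~\eqref{eq:metric}, the parameter error $\E\|\hat\theta_T-\theta^*\|^2$ is at least the same bound divided by $(32\omega)^2$. For a symmetric chain with tabular features and no memory, the loss is polynomial in $n$ whenever $2^b\lambda^2<1$.

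\begin{remark}
In~\cite{MPH}, the reward is a deterministic function of the state. Our hard instances take this form on the $2n$ states $(s,r)$, $r\in\{\pm1\}$. An agent then sees $r_{t+1}$ in round $t$, and our proof allows for this.
\end{remark}

\section{The Sharp Exponent}
Fix $B\ge2$. Take a connected $(B+1)$-regular graph whose adjacency eigenvalues other than $B+1$ have modulus at most $2\sqrt B$. Arbitrarily large such Ramanujan graphs exist for every $B$ (Fact 4). The \emph{non-backtracking walk} has the $n$ directed edges as its states. It moves from $(u,v)$ to $(v,v')$, where $v'\ne u$ is a uniformly chosen neighbor of $v$. With the features of Theorem~\ref{thm:lower}, define the \emph{price of compression}
\[
\mathsf P(b,m)=\limsup_{T\to\infty}\ \inf_{(b,m)\text{-protocols}}\ \sup_{\text{rewards}}\ \frac{MT}{\sigma^2}\,\E\|\bar g(\hat\theta_T)\|^2 .
\]
Without communication constraints, this quantity is $O(\log n)$.

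\begin{theorem}\label{thm:sharp}
For the non-backtracking walk, let $H=\log B$ and $\tau_*=\log(n)/H$. Then $\tau=\tau_*+O(\log\log n)$, and for all $m$, $M$ and $K\le n$,
\[
\frac{c\,\min\{K,\Delta_H\}}{\log^4n}\le\mathsf P(b,m)\le C\min\{K,\Delta_H\}\log^2n,\qquad
\Delta_H=\max\Big\{1,\frac{n}{2^{m+b\tau_*}}\Big\}^{\frac{\log n}{\log n+b\tau_*}},
\]
where $c,C>0$ depend only on $b$ and $B$. In particular, for tabular features and $b\le H$,
\[
\mathsf P(b,0)=n^{\frac{H-b}{H+b}+o(1)}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:sharp}. We draw three conclusions.

\textbf{Message 1: Slower mixing can lower the error itself.} Take tabular features, one bit per round and no memory. Up to logarithmic factors, the price is $n^{1/2}$ for $B=8$, $n^{1/3}$ for $B=4$, and $1$ for $B=2$. Over this range, the mixing time grows only by a factor of three. This supports the observation in~\cite{MPH} in a stronger form than their bound, which increases with $\tau$.

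\textbf{Message 2: How far the bits can be reduced.} For tabular features, the price is polylogarithmic if and only if $m+b\tau\ge\log n-O(\log\log n)$. At this threshold, one round of mixing time replaces $b$ bits of memory. Without memory, the $\log n$ index bits of Top-$1$ can be cut to $\lceil\log B\rceil$ bits. One bit fewer costs a power of $n$.

\textbf{Message 3: Below the threshold, memory is necessary.} Suppose $b<H$ and $K\le n^{(H-b)/(H+b)}$. Then every memoryless protocol loses a factor $K$, up to logarithms of $n$. In this regime, no use of the downlink or of the dynamics improves substantially on quantizing each TD direction separately.

\begin{remark}\label{rem:iid}
If the tuples of the same tabular process are drawn i.i.d.\ from the stationary law, the price without memory is at least $n/2^{b+2}$ (Appendix~\ref{app:sharp}). Markovian sampling is thus polynomially \emph{better} than i.i.d.\ sampling here.
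\end{remark}

\begin{remark}
A large mixing time does not by itself bring this benefit. Attach to the chain an independent two-state chain that flips very rarely, and let the features and rewards ignore it. The mixing time can be made arbitrarily large. The new coordinate can be included in the seed, so the bound of Theorem~\ref{thm:lower} is unchanged.
\end{remark}

\section{Technical Challenges and Overview of the Proofs}
\textbf{Proof Sketch for Theorem~\ref{thm:upper}.} The first phase of a frame fails because of sets $\mc T_{w'}$ with $w'\ne w$. The second fails because of other members of $\mc T_w$, and its tests examine disjoint sets of states. These events are independent, so each can be calibrated by an agent that sees only one transition. A frame then acts as an unbiased compressor with second moment $O(\Delta G^2\log n)$.

\textbf{Proof Sketch for Theorem~\ref{thm:lower}.} A reward is informative only to the extent that the server knows which state produced it. For independent samples and no memory, that knowledge comes from one message, and the state can be guessed with probability at most $2^b/n$. Along a trajectory, all past and future messages contribute. Moreover, conditioning on the messages need not preserve mixing. For example, an agent that sends the parity of $\psi(s_t)+\psi(s_{t+1})$, for a binary function $\psi$, links states that are arbitrarily far apart.

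We restore independence by revealing the state, reward and register at times $t\pm\Lambda$, where $\Lambda=O(\log n)$. We then prove two estimates, stated here without logarithmic factors.
\begin{itemize}
\item \textit{Past.} A set of $an$ states chosen from the past messages contains $s_t$ with probability at most $a^{H/(H+b)}$.
\item \textit{Future.} Given the past, at most $2^mn^{b/H}h^{-1-b/H}$ states can each be identified with probability more than $h$.
\end{itemize}
Substituting the second estimate into the first gives $1/(\Delta_Hh)$, because $(1+b/H)\cdot H/(H+b)=1$. Integrating over $h$ costs one more logarithm.

\section{Conclusion and Future Work}
We determined, up to polylogarithmic factors, how bandwidth, memory and mixing time trade off in policy evaluation on optimally mixing sparse chains. Three questions remain. The first is the exponent for a general chain, where the branching rate in Theorem~\ref{thm:upper} exceeds the decay rate in Theorem~\ref{thm:lower}. The second is the exponent without a downlink, since our code relies on the agent learning its own earlier messages. The third is whether control, where the policy changes the chain, obeys a similar law.

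\appendix
\section{Preliminary Results and Facts}\label{app:facts}
\textbf{Fact 1} (\cite{BRS}). Write $x=\theta-\theta^*$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. Then
\[
\langle x,\bar g(\theta)\rangle\le-(1-\gamma)\|x\|_\Sigma^2,\qquad\|\bar g(\theta)\|\le2\|x\|_\Sigma .
\]
Moreover, $\bar g(\theta)=-Ax$ with $A=\E_\pi[\phi(s_0)(\phi(s_0)-\gamma\phi(s_1))^\top]$. The Cauchy--Schwarz inequality gives $\|A\|\le2\|\Sigma\|$.

\medskip\noindent\textbf{Fact 2} (\cite[Section 4.5]{LevinPeres}). For all $t\ge0$, we have $d(t)\le2^{-\lfloor t/\tau\rfloor}$.

\medskip\noindent\textbf{Fact 3} (van Trees inequality~\cite{GL,BHO}). Consider a smooth family of positive probability mass functions on a finite set, indexed by $\mu\in[-\varrho,\varrho]^K$. If the trace of its Fisher information is at most $\mc I$ for all $\mu$, then every estimator satisfies
\[
\E\|\hat\mu-\mu\|^2\ge\frac{K^2}{\mc I+10K/\varrho^2},
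\]
where $\mu$ is drawn from the product squared-cosine prior on the cube.

\medskip\noindent\textbf{Fact 4.} For every $B\ge2$, there are arbitrarily large connected, non-bipartite, $(B+1)$-regular Ramanujan graphs~\cite{HMY}; see~\cite{LPS} for explicit families. Let $P$ be the non-backtracking walk on a connected $(B+1)$-regular graph. By~\cite[Proposition 3.1]{LP}, the matrix $BP$ is unitarily similar to a block-diagonal matrix. Its blocks are one scalar $B$, scalars $\pm1$, and, for each adjacency eigenvalue $\lambda\ne B+1$, a block
\[
\begin{pmatrix}z&\alpha\\0&z'\end{pmatrix},\qquad|\alpha|\le2B,
\]
where $z$ and $z'$ are the roots of $z^2-\lambda z+B=0$.

\medskip\noindent\textbf{Fact 5} (\cite[Theorem 5.39]{Ver}). There are universal $c,C>0$ such that, for $k\le k'$ and $u\ge0$, the singular values of a $k'\times k$ matrix of independent uniform signs lie within $C\sqrt k+u$ of $\sqrt{k'}$ with probability at least $1-2e^{-cu^2}$.

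\medskip The features of the hard instances come from a standard restricted-isometry argument.
\begin{lemma}[Features]\label{lem:features}
For $1\le K\le n$, there is $\Phi\in\mathbb R^{n\times K}$ with unit rows, equal to the identity if $K=n$, such that $\frac1{4K}I\preceq\frac1n\Phi^\top\Phi\preceq\frac4KI$ and, for a universal constant $C$,
\begin{equation}\label{eq:rip}
\|\Phi^\top v\|^2\le C\Big(\|v\|^2+\frac{\log n}K\|v\|_1^2\Big)\qquad\forall v\in\mathbb R^n.
\end{equation}
\end{lemma}
\begin{proof}
Let $C_0$ be a large universal integer. If $K\ge n/C_0$, split the states into $K$ groups of size $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$, and use the group indicators as features. The group sizes lie in $[n/(2K),2n/K]$ and are at most $C_0$. This gives both claims.

If $K<n/C_0$, let the entries of $\Phi$ be independent and uniform on $\{\pm K^{-1/2}\}$. For $C_0$ large, Fact 5 with $u=\sqrt n/4$ gives the spectral bounds with probability above $1/2$. If $K\le\log n$, then~\eqref{eq:rip} follows from $\|\Phi^\top v\|\le\|v\|_1$.

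Otherwise put $k=\lceil K/\log n\rceil$. There are at most $n^k\le4^K$ sets of $k$ rows. Apply Fact 5 to each, with $u$ a large multiple of $\sqrt K$. With probability above $1/2$, all $k$-sparse $v$ then satisfy $\|\Phi^\top v\|\le C'\|v\|$. For general $v$, sort the entries by magnitude and split them into blocks of size $k$. The Euclidean norm of each block after the first is at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding block. Hence $\|\Phi^\top v\|\le C'(\|v\|+\|v\|_1/\sqrt k)$, which gives~\eqref{eq:rip}.
\end{proof}

\section{Analysis of the Trajectory Code: Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Call a procedure an \emph{$(F,V)$-code} if it occupies $F$ rounds, one of which is the sampled round $0$, and gives the server a vector $\hat g$ with
\[
\E[\hat g\mid\text{trajectory}]=g(X_0,\theta),\qquad\E[\|\hat g\|^2\mid\text{trajectory}]\le VG^2 .
\]
Here $G=1+2\|\theta\|$, so that $\|g(X_0,\theta)\|\le|D_0(\theta)|\le G$. The trajectory includes the rewards.

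\begin{lemma}[One Frame]\label{lem:frame}
Algorithm~\ref{alg:code} is an $(F,V)$-code with $F=O(\log n)$ and $V\le16\cdot4^bB^2(J+2)\Delta$.
\end{lemma}
\begin{proof}
Fix the trajectory, and with it the sets $\mc D$ and $\mc C_j$. The bound on $F$ holds since $\Delta\le n$.

\textbf{Step 1: The coins are well defined.} We have $NB^L=(B^L)^{1+b/H}\le\Delta^{1+b/H}$. So $pN|\mc D|\le1/2$, and $(1-p)^{(N-1)|\mc D|}\ge1/2$. For $0\le j\le J$, we have $|\mc C_{j+1}|\le B^{j+1}$ and $B^j\le Bn$. Therefore
\[
p_j|\mc C_{j+1}|\le p\,2^bB\,2^{-m}(B^j)^{1-b/H}\le p\,2^bB^2\max\{1,n^{1-b/H}2^{-m}\}=\frac1{J+2}.
\]
Hence $(1-p_j)^{|\mc C_{j+1}\setminus\mc C_j|}\ge1-1/(J+2)$, and all coin probabilities are at most one.

\textbf{Step 2: The probability of a hit.} We claim that a \textsc{hit} with word $w$ occurs exactly when $s_0\in\mc T_w$, no $\mc T_{w'}$ with $w'\ne w$ meets $\mc D$, and the first coin succeeds. These conditions are necessary because $s_0\in\mc D$. They are sufficient because $s_0\in\Out_k(s_{-k})\subseteq\mc D$ for $2\le k\le L+1$, so that $w$ is spelled correctly. The three conditions are independent, and their probabilities multiply to $p/2$. Thus $\Prob(\textsc{hit})=Np/2$.

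\textbf{Step 3: The tests.} Condition on a \textsc{hit} with word $w$. If test $0$ passes, then $\mc L_1\cap\mc C_1=\{s_0\}$. Suppose that $\mc L_j\cap\mc C_j=\{s_0\}$ for some $1\le j\le J$. If test $j$ passes, then $Y_j=a_j(s_0)$ and $\mc L_{j+1}\cap\mc C_{j+1}=\{s_0\}$. If it fails, then $s_0\notin\mc L_{j+1}$. So there are three cases:
\begin{enumerate}
\item[(i)] all tests pass, and $\mc L_{J+1}=\{s_0\}$;
\item[(ii)] test $0$ passes, a later test fails, and $s_0\notin\mc L_{J+1}$;
\item[(iii)] test $0$ fails.
\end{enumerate}
Let $\mc L_j^*$ be the lists obtained by replacing each $Y_k$ with $a_k(s_0)$. By the induction above, case (i) occurs exactly when all the test coins succeed and $\mc L_j^*$ misses $\mc C_{j+1}\setminus\mc C_j$ for each $j$.

Condition also on the tag and letters of $s_0$. By Step 2, the conditioning does not involve the tag, the letters or the membership in $\mc T_w$ of any $x\ne s_0$. The event $x\in\mc L_j^*$ depends only on these variables of $x$, and has probability $p_j$. The sets $\mc C_{j+1}\setminus\mc C_j$ are disjoint and do not contain $s_0$. Hence case (i) has conditional probability $(1-\frac1{J+2})^{J+1}\ge1/e$, and unconditional probability $\nu$.

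\textbf{Step 4: The moments.} The \textsc{hit}, the tests and the lists do not depend on $\chi$, on $\zeta$, or on the uniform sign in round $0$. In case (ii), a nonzero output has the factor $\chi(s_0)\chi(\hat s)$ with $\hat s\ne s_0$, so it has mean zero. In case (iii), the output has mean zero because $Y_0$ does. In case (i), the output is $(G/\nu)\zeta\phi(s_0)$. It follows that $\E\hat g=D_0(\theta)\phi(s_0)$. Finally,
\[
\E\|\hat g\|^2\le\frac{G^2\,\Prob(\textsc{hit})}{\nu^2}\le\frac{2e^2G^2}{Np}.
\]
Since $N=(B^L)^{b/H}\ge2^{-b}\Delta^{b/H}$, we have $1/(Np)\le4^bB^2(J+2)\Delta$. This gives the bound on $V$.
\end{proof}

We also use the standard one-bit quantizer. Write $g=g(X_0,\theta)$, draw a shared $u\sim\mc N(0,I_K)$, and let $\zeta$ be a sign with mean $\|g\|/G$. The agent sends $Y=\zeta\,\mathrm{sign}\langle u,g\rangle$, and the server outputs $\hat g=GYu/\E|u_1|$. By rotation invariance, this is a $(1,2K)$-code, and it uses no memory.

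\begin{lemma}[From a Code to a TD Algorithm]\label{lem:td}
Under Assumption~\ref{ass:erg}, every $(F,V)$-code with $V\ge1$ gives a protocol with
\[
\E\|\bar g(\hat\theta_T)\|^2\le\frac{C\sigma^2(\tau+FV)}{MT}\qquad\forall T\ge T_0.
\]
Here $C$ is universal, and $T_0$ depends only on $P,\Phi,\gamma,M,F$ and $V$.
\end{lemma}
\begin{proof}
Let $\ell=\lceil T^{1/3}\rceil$. An epoch consists of $\ell$ idle rounds followed by $\ell$ frames, so there are $E=\lfloor T/(\ell(F+1))\rfloor$ epochs. Set $\theta_0=0$ and $\alpha=(1-\gamma)/4$. All frames in epoch $k$ use the parameter $\theta_k$. With $\hat G_k$ the average of their $M\ell$ outputs, the server sets
\[
\theta_{k+1}=\theta_k+\alpha\hat G_k,\qquad\hat\theta_T=\frac1E\sum_{k=0}^{E-1}\theta_k .
\]

\textbf{Step 1: Independent epochs.} Consider an ideal process in which each agent's state is redrawn from $\pi$ at the end of each idle period. The law of the data in the active rounds has density at most $\big(\max_{x,y}P^\ell(x,y)/\pi(y)\big)^{ME}$ with respect to its ideal law. Since $P^\ell$ converges geometrically, this is at most $2$ for large $T$. So it suffices to analyze the ideal process.

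\textbf{Step 2: The noise.} Let $w_k=\hat G_k-\bar g(\theta_k)$ and $G_k=1+2\|\theta_k\|$. Given the earlier epochs, $w_k$ has mean zero. Two centered TD directions sampled $j$ frames apart have expected inner product at most $2G_k^2\,d(jF-1)$. By Fact 2,
\[
\sum_{j\ge1}d(jF-1)\le4\sum_{j\ge1}2^{-jF/\tau}\le6\tau/F.
\]
The coding errors are independent and centered given the trajectories, and the agents are independent. Hence
\[
\E[\|w_k\|^2\mid\theta_k]\le vG_k^2,\qquad v=\frac{V+1+24\tau/F}{M\ell}.
\]

\textbf{Step 3: Bounded iterates.} Let $x_k=\theta_k-\theta^*$, so that $G_k^2\le18\sigma^2+8\|x_k\|^2$. Put $c_0=\omega(1-\gamma)^2/4$. Fact 1 gives $\|x_k+\alpha\bar g(\theta_k)\|^2\le(1-c_0)\|x_k\|^2$, and therefore
\[
\E\|x_{k+1}\|^2\le(1-c_0+8\alpha^2v)\,\E\|x_k\|^2+18\alpha^2v\sigma^2.
\]
For large $T$, we have $26\alpha^2v\le c_0$. Induction then gives $\E\|x_k\|^2\le\sigma^2$ and $\E\|w_k\|^2\le26v\sigma^2$ for all $k$.

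\textbf{Step 4: Averaging.} As in~\cite{PJ}, the affine form of $\bar g$ gives $\bar g(\hat\theta_T)=\theta_E/(\alpha E)-\frac1E\sum_kw_k$. Thus
\[
\E\|\bar g(\hat\theta_T)\|^2\le\frac{8\sigma^2}{\alpha^2E^2}+\frac{52v\sigma^2}E.
\]
Since $E$ grows as $T^{2/3}$, the first term is at most $\sigma^2/(MT)$ for large $T$. Also $E\ell\ge T/(4F)$ for large $T$, so $v/E\le4(FV+F+24\tau)/(MT)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:td} to whichever of the two codes has the smaller product $FV$. Each $\theta_k$ is a function of the earlier messages and the seed, so the result is a $(b,m)$-protocol.
\end{proof}

\section{Analysis of Arbitrary Protocols: Proof of Theorem~\ref{thm:lower}}\label{app:lower}
In this appendix, $\Delta=\Delta_H$, and constants depend only on $b$, $H$ and $\kappa$.

\textbf{The Hard Family.} Take $\Phi$ from Lemma~\ref{lem:features}, and let $\varrho=(1-\gamma)/(16\sqrt K)$. For $\mu\in[-\varrho,\varrho]^K$, the reward at state $x$ is $\pm1$ with mean $\langle\phi(x),\mu\rangle$. Then
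\[
\bar g(\theta)=\Sigma\mu-A\theta,
\]
and $A$ does not depend on $\mu$. Applying~\eqref{eq:metric} at $\theta=0$ gives $\|\theta^*\|\le16\|\mu\|/(1-\gamma)\le1$. So $\sigma=1$.

We fix the seed, which makes the protocol deterministic. We allow each agent to see $r_{t+1}$ in round $t$. We also extend the stationary trajectories to all integer times. Outside rounds $0,\dots,T-1$, the agents send a fixed letter and leave their registers unchanged. Define the \emph{configuration} $z_{i,t}=(s_{i,t},r_{i,t},e_{i,t})$, and for an integer $\Lambda\ge1$ let
\[
\mc G_{i,t}=\big(\mathbf Y_{<t+\Lambda},\ z_{i,t-\Lambda},\ z_{i,t+\Lambda}\big).
\]

\subsection{Guessing a State from Past and Future Messages}
\begin{lemma}[Localization]\label{lem:guess}
There are an integer constant $c_1$ and a constant $C$ such that, with $\Lambda=c_1\lceil\log n\rceil$, the following holds for all $i$, $t$ and $\mu$:
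\[
\E\Big[\max_x\Prob(s_{i,t}=x\mid\mc G_{i,t})\Big]\le\frac{C\log^3n}\Delta .
\]
\end{lemma}
\begin{proof}
If $b\ge H$, then $\Delta=1$ and there is nothing to prove. Assume $1\le b<H$, and put $\beta=H/(H+b)$.

Condition on the entire trajectories of the other agents, and drop the index $i$. This leaves the law of agent $i$'s trajectory unchanged. The other agents' messages are now functions of agent $i$'s earlier messages. Thus $(Y_u,e_{u+1})$ is a function of $(Y_{<u},z_u,s_{u+1},r_{u+1})$. It suffices to bound $\Prob(\hat s=s_t)$ for an arbitrary function $\hat s$ of $(Y_{<t+\Lambda},z_{t-\Lambda},z_{t+\Lambda})$.

Since $b<H$, there is a constant integer $\ell_0\ge1$ with $2^{b\ell_0/2}\varepsilon_{\ell_0}\le1/2$. Choose $c_1\ge\ell_0+1$ so large that, for all $n\ge2$,
\begin{equation}\label{eq:Lambda}
1+\log\big(4n^2\kappa^2(\Lambda+1)^2\big)\le\Lambda .
\end{equation}
For $u\ge t-\Lambda$, let $\mc F_u=(Y_{<u},z_{t-\Lambda})$ and $f_u(x)=n\,\Prob(s_u=x\mid\mc F_u)$. The variable $\mc F_u$ is determined by the states and rewards up to time $u$. So, given $\mc F_u$ and $s_u$, the later states follow $P$. Write $\|f\|_\pi^2=\frac1n\sum_xf(x)^2$.

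\textbf{Step 1: The server cannot track the state.} For each sequence $y$ of $\ell_0$ letters, let
\[
v_y(x)=n\,\Prob\big((Y_u,\dots,Y_{u+\ell_0-1})=y,\ s_{u+\ell_0}=x\mid\mc F_u\big).
\]
These $2^{b\ell_0}$ functions are nonnegative, and their sum is $(P^\top)^{\ell_0}f_u$. By the Cauchy--Schwarz inequality and Assumption~\ref{ass:mix},
\begin{align*}
\E\big[\|f_{u+\ell_0}\|_\pi\mid\mc F_u\big]=\sum_y\|v_y\|_\pi
&\le2^{b\ell_0/2}\Big(\sum_y\|v_y\|_\pi^2\Big)^{1/2}\le2^{b\ell_0/2}\Big\|\sum_yv_y\Big\|_\pi\\
&\le2^{b\ell_0/2}\big(1+\varepsilon_{\ell_0}\|f_u\|_\pi\big)\le2^{b\ell_0/2}+\tfrac12\|f_u\|_\pi .
\end{align*}
We always have $\|f_u\|_\pi\le\sqrt n$. Iterating $\lceil\log n\rceil$ times, which $c_1\ge\ell_0+1$ permits, gives
\begin{equation}\label{eq:track}
\E\|f_u\|_\pi\le C_1\triangleq2^{1+b\ell_0/2}+1\qquad\forall u\ge t-\lceil\log n\rceil .
\end{equation}

\textbf{Step 2: Sets predicted from the past.} Let $\mc A\subseteq\mc S$ be determined by $\mc F_t$, with $|\mc A|\le an$ for a deterministic $a>0$. We claim that
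\begin{equation}\label{eq:past}
\Prob(s_t\in\mc A)\le C_2\,a^\beta\log n .
\end{equation}
This is trivial unless $1/n\le a\le1$. In that case, take $\ell=\lfloor\log(1/a)/(H+b)\rfloor\le\log n$. Given $\mc F_{t-\ell}$, the set $\mc A$ has at most $2^{b\ell}$ possible values. Their union $\mc A'$ is determined by $\mc F_{t-\ell}$, and $|\mc A'|/n\le a2^{b\ell}\le a^\beta$. By Assumption~\ref{ass:mix},
\[
\Prob(s_t\in\mc A'\mid\mc F_{t-\ell})=\tfrac1nf_{t-\ell}^\top P^\ell\mathbf 1_{\mc A'}\le a^\beta+\varepsilon_\ell\,\|f_{t-\ell}\|_\pi\,a^{\beta/2}.
\]
Our choice of $\ell$ gives $\varepsilon_\ell\le\kappa(\ell+1)2^{H/2}a^{\beta/2}$. Taking expectations and using~\eqref{eq:track} proves~\eqref{eq:past}.

\textbf{Step 3: States identified from the future.} Let
\[
q(x)=\Prob(\hat s=x\mid s_t=x,\mc F_t),\qquad\mc A_h=\{x:q(x)>h\},
\]
with $q(x)=0$ if $f_t(x)=0$. The set $\mc A_h$ is determined by $\mc F_t$. Fix $h\in[1/n,1]$, and now take
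\[
\ell=\Big\lceil\frac1H\log\frac{4n\kappa^2(\Lambda+1)^2}h\Big\rceil .
\]
By~\eqref{eq:Lambda}, we have $\ell\le\Lambda$, and hence $\varepsilon_\ell^2\le h/(4n)$.

Call a pair $(x,x')$ \emph{heavy} if $P^\ell(x,x')>2/n$. A heavy pair satisfies $P^\ell(x,x')\le2n(P^\ell(x,x')-1/n)^2$. Each row of $P^\ell-\frac1n\mathbf 1\mathbf 1^\top$ has norm at most $\varepsilon_\ell$. So, for every $x$,
\[
\sum_{x':\,(x,x')\text{ heavy}}P^\ell(x,x')\le2n\varepsilon_\ell^2\le h/2 .
\]
Let $W=(Y_t,\dots,Y_{t+\ell-1},z_{t+\ell})$, which takes at most $n2^{b\ell+m+1}$ values. The guess $\hat s$ is a function of $\mc F_t$, of $W$, and of the states and rewards after time $t+\ell$. By the Markov property, it is independent of $s_t$ given $(\mc F_t,W)$. If the state in a value $w$ is $x'$, then $\Prob(W=w\mid s_t=x,\mc F_t)\le P^\ell(x,x')$. Separating heavy pairs from the others gives
\[
q(x)\le\frac h2+\frac2n\sum_w\Prob(\hat s=x\mid W=w,\mc F_t),
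\]
where the sum is over the values of positive probability given $\mc F_t$. Summing over $x\in\mc A_h$ yields $|\mc A_h|\,h/2\le2^{b\ell+m+2}$. Substituting the value of $\ell$,
\begin{equation}\label{eq:future}
\frac{|\mc A_h|}n\le a_h\triangleq C_3\,(\log n)^{2b/H}\,2^mn^{b/H-1}\,h^{-1-b/H}.
\end{equation}

\textbf{Step 4: Combining the two.} We may assume $\Delta>1$, so that $(2^mn^{b/H-1})^\beta=1/\Delta$. Since $(1+b/H)\beta=1$ and $2b\beta/H<1$, we get $a_h^\beta\le C_4\log n/(\Delta h)$. By~\eqref{eq:past} and~\eqref{eq:future},
\[
\Prob(\hat s=s_t)=\E[q(s_t)]=\int_0^1\Prob(s_t\in\mc A_h)\,dh\le\frac1n+\frac{C_2C_4\log^2n}\Delta\int_{1/n}^1\frac{dh}h .
\]
As $\Delta\le n$, this is at most $C\log^3n/\Delta$.
\end{proof}

\subsection{Bounding the Fisher Information}
\begin{lemma}[Information in the Messages]\label{lem:fisher}
For every $\mu$, the Fisher information of $\mathbf Y=\mathbf Y_{<T}$ about $\mu$ has trace at most $CMT\log^4n/\min\{K,\Delta\}$.
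\end{lemma}
\begin{proof}
The messages are a function of the states and rewards at times $0,\dots,T$. The score of these data is $\sum_{i}\sum_{t=0}^T\xi_{i,t}$, where
\[
\xi_{i,t}=\frac{r_{i,t}\,\phi(s_{i,t})}{1+r_{i,t}\langle\phi(s_{i,t}),\mu\rangle}.
\]
Given all the states, these vectors are independent and centered. In particular, they are pairwise orthogonal in $L^2$. The score of $\mathbf Y$ is the conditional expectation of their sum given $\mathbf Y$.

For a residue $k$ modulo $2\Lambda$, let $S_k$ be the sum of the $\xi_{i,t}$ over all $i$ and all $t\in[0,T]$ with $t\equiv k$. The trace in question is
\begin{equation}\label{eq:split}
\E\Big\|\sum_k\E[S_k\mid\mathbf Y]\Big\|^2\le2\Lambda\sum_k\E\big\|\E[S_k\mid\mathbf Y]\big\|^2 .
\end{equation}

\textbf{Step 1: Cutting the trajectories.} Fix $k$, and consider the windows $[t-\Lambda,t+\Lambda]$ with $t\equiv k$ that meet $[0,T]$. Let $Z$ consist of $\mathbf Y$ and the configurations of all agents at the endpoints of these windows. Let $\Omega_{i,t}$ be the states and rewards of agent $i$ strictly inside the window centered at $t$.

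Up to a factor that depends only on $Z$, the joint probability of $Z$ and all the $\Omega_{i,t}$ is a product over $(i,t)$. The factor for $(i,t)$ has two parts. The first is the product of the transition and reward probabilities in that window. The second is the indicator that agent $i$, started from $z_{i,t-\Lambda}$ and shown the messages recorded in $Z$, sends its own recorded messages and ends with the recorded register. By induction on time, all these indicators equal one exactly when the run of the protocol agrees with $Z$.

The factor for $(i,t)$ depends only on $\Omega_{i,t}$ and $\mc G_{i,t}$. Hence the $\Omega_{i,t}$ are independent given $Z$, and $\E[\xi_{i,t}\mid Z]=\E[\xi_{i,t}\mid\mc G_{i,t}]$. For two distinct terms $\xi,\xi'$ of $S_k$, conditional independence gives
\[
\E\big\langle\E[\xi\mid Z],\E[\xi'\mid Z]\big\rangle=\E\langle\xi,\xi'\rangle=0.
\]
By Jensen's inequality,
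\begin{equation}\label{eq:orth}
\E\big\|\E[S_k\mid\mathbf Y]\big\|^2\le\E\big\|\E[S_k\mid Z]\big\|^2=\sum_i\ \sum_{0\le t\le T,\ t\equiv k}\E\big\|\E[\xi_{i,t}\mid\mc G_{i,t}]\big\|^2 .
\end{equation}

\textbf{Step 2: One term.} Let $\rho(x)=\Prob(s_{i,t}=x\mid\mc G_{i,t})$. The denominator of $\xi_{i,t}$ is at least $1/2$. So $\E[\xi_{i,t}\mid\mc G_{i,t}]=\Phi^\top v$ for a vector $v$ with $|v(x)|\le2\rho(x)$. In particular, $\|v\|_1\le2$ and $\|v\|^2\le4\max_x\rho(x)$. Lemmas~\ref{lem:features} and~\ref{lem:guess} give
\[
\E\big\|\E[\xi_{i,t}\mid\mc G_{i,t}]\big\|^2\le C\Big(\frac{\log^3n}\Delta+\frac{\log n}K\Big).
\]
There are $M(T+1)$ terms in total, and $\Lambda=O(\log n)$. Substituting into~\eqref{eq:orth} and~\eqref{eq:split} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\hat\mu=\Sigma^{-1}A\hat\theta_T$. Then
\[
\|\bar g(\hat\theta_T)\|=\|\Sigma(\mu-\hat\mu)\|\ge\|\mu-\hat\mu\|/(4K).
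\]
For a fixed seed, the probabilities of the values of $\mathbf Y$ are polynomials in $\mu$, and the support does not depend on $\mu$. Fact 3 and Lemma~\ref{lem:fisher} show that, under the prior,
\[
\E\|\bar g(\hat\theta_T)\|^2\ge\frac1{16}\left(\frac{CMT\log^4n}{\min\{K,\Delta\}}+\frac{2560K^2}{(1-\gamma)^2}\right)^{-1}.
\]
If $MT\ge K^3/(1-\gamma)^2$, the second term in the parentheses is at most a constant times the first. The prior does not depend on the seed, so the bound survives averaging over the seed. It therefore holds for at least one $\mu$.
\end{proof}

\section{Non-Backtracking Walks: Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Every state has exactly $B$ successors and $B$ predecessors. So Assumption~\ref{ass:sparse} holds and $P$ is doubly stochastic. In Fact 4, the condition $|\lambda|\le2\sqrt B$ gives $|z|=|z'|=\sqrt B$. The $\ell$-th power of each $2\times2$ block thus has norm at most
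\[
B^{\ell/2}+2B\ell B^{(\ell-1)/2}\le2\sqrt B\,(\ell+1)B^{\ell/2}.
\]
The blocks $\pm1$ obey the same bound, and the block $B$ corresponds to the constant vector. Dividing by $B^\ell$ gives Assumption~\ref{ass:mix} with $H=\log B$ and $\kappa=2\sqrt B$.

It follows that $d(\ell)\le\frac12\sqrt n\,\varepsilon_\ell$, so $\tau\le\tau_*+O(\log\log n)$. After $\ell$ steps, the walk is supported on at most $B^\ell$ states, so $\tau\ge\log_B(3n/4)$. Theorems~\ref{thm:upper} and~\ref{thm:lower} now give the two bounds on $\mathsf P(b,m)$. The stated form of $\Delta_H$ follows from $n^{b/H}=2^{b\tau_*}$.
\end{proof}

The bound $O(\log n)$ without communication constraints is Lemma~\ref{lem:td} with $\hat g=g(X_0,\theta)$ and $F=V=1$.

\begin{proof}[Proof of Remark~\ref{rem:iid}]
This is the argument of~\cite{BHO}, applied to our hard family with $\Phi=I$. Fix the seed. With i.i.d.\ tuples and $m=0$, the tuples are independent given $\mathbf Y$. The conditional law of $X_{i,t}$ depends only on $(\mathbf Y_{<t},Y_{i,t})$. The state $s_{i,t}$ is uniform given $\mathbf Y_{<t}$, and $Y_{i,t}$ takes $2^b$ values, so
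\[
\E\max_x\Prob(s_{i,t}=x\mid\mathbf Y)\le2^b/n.
\]
As in the proof of Lemma~\ref{lem:fisher}, the conditional scores are orthogonal, and each has second moment at most $4\cdot2^b/n$. The Fisher information therefore has trace at most $2^{b+2}MT/n$. Since $\Sigma=I/n$, Fact 3 gives a price of at least $n/2^{b+2}$.
\end{proof}
\end{document}
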